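\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[hmargin=1in,vmargin=1in]{geometry}

\title{A short proof of saturation and identification under itemwise
conditionally independent nonresponse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\mcX}{\mathcal X}
\newcommand{\mcM}{\mathcal M}
\newcommand\indep{\perp\!\!\!\perp}

\begin{document}
\maketitle

\begin{abstract}
Sadinle and Reiter showed how to extend an observed-data distribution to a
full-data distribution in which each item is independent of its own
missingness indicator, given everything else. We give a short proof of their
result, for arbitrary types of variables and arbitrary sets of missingness
patterns, together with the uniqueness of the extension. The proof uses one
fact: the independence assumption is an identity that survives multiplication
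and division. Multiplying gives existence and dividing gives uniqueness. The
same argument covers sensitivity analysis, and we show that its conditions on
integrability and on the patterns cannot be dropped.
\end{abstract}

\section{Introduction}

Incomplete data do not determine the joint distribution of the study variables
and their missingness indicators, so inference requires an assumption about
the nonresponse. Ideally, each observed-data distribution is compatible with
exactly one full-data distribution that satisfies the assumption. Such a model
is nonparametric saturated \citep{Robins97}. \cite{SR17} obtained a model of
this kind from itemwise conditionally independent nonresponse, an assumption
introduced independently by \cite{Shpitser16} and also known as no
self-censoring. Their main result consists of a recursively defined density
that fits the observed data, their Theorem 1, and satisfies the assumption,
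their Theorem 2.

Those two theorems do not show that no other distribution has both properties.
That question has been treated by reconstructing the full-data distribution
from the assumption. \cite{Shpitser16} works with a chain graph model.
\cite{Malinsky22} and \cite{Nabi20} expand the nonresponse mechanism in the
odds ratio factorization of \cite{Chen07} and examine its interactions of
every order. \cite{Phung25}, whose approach is the closest to ours, recover
the distributions of the missing values recursively over the patterns. For
finite sample spaces, the model has also been studied in loglinear form
\citep{Ren23} and as a sequence of convex optimization problems
\citep{Simas26}.

Here we prove the two theorems and uniqueness together, in about ten lines.
The construction remains that of \cite{SR17}, as does the one-line check that
it fits the data, which we do not shorten. The simplification is in the other
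two parts: (i) the independence statements are read off a product, with no
calculation and no separate cases, and (ii) uniqueness follows from dividing a
competing density by that product, with no representation theorem and no
reconstruction. We use nothing beyond the definition of conditional
independence and the Fubini--Tonelli theorem.

\section{Setup}

We keep the notation of \cite{SR17}. The items $X=(X_1,\ldots,X_p)$ take
values in $\mcX=\mcX_1\times\cdots\times\mcX_p$, which carries a product $\mu$
of nonzero $\sigma$-finite measures. The indicator $M_j$ is one if $X_j$ is
missing and zero otherwise. The pattern $M=(M_1,\ldots,M_p)$ ranges over a set
$\mcM\subseteq\{0,1\}^p$ that contains $(0,\ldots,0)$. A pattern $m$ splits
$x\in\mcX$ into a missing part $x_m=(x_j:m_j=1)$ and an observed part
$x_{\bar m}=(x_j:m_j=0)$. The subscript $-j$ deletes the $j$th coordinate. We
write $a\preceq m$ if $a_j\leq m_j$ for all $j$, and $a\prec m$ if also
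$a\neq m$. A function \emph{omits} a coordinate if it does not depend on it.

Densities are taken with respect to $\mu$ and counting measure, and are zero
for $m\notin\mcM$. Throughout, $f$ is an observed-data density with
$0<f(x_{\bar m},m)<\infty$ for $m\in\mcM$. A full-data density $h$ \emph{fits}
$f$ if
\[
\int h(x,m)\,\mu(dx_m)=f(x_{\bar m},m)\qquad(m\in\mcM),
\]
where an integral over no coordinates is the integrand itself.

\section{Saturation and identification under itemwise conditionally
independent nonresponse}\label{sec:main}

We first recall the assumption.

\begin{definition}[\citealp{SR17}]\label{def:icin}
Nonresponse is itemwise conditionally independent if
$X_j\indep M_j\mid X_{-j},M_{-j}$ for every $j$.
\end{definition}

We shall use it in the familiar form of a cross-product identity. Call a
nonnegative function $r$ \emph{separable} if, for every item $j$,
\begin{equation}\label{eq:sep}
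r(x,m)\,r(x',m')=r(x,m')\,r(x',m)
\quad\text{whenever } x_{-j}=x'_{-j} \text{ and } m_{-j}=m'_{-j}.
\end{equation}
The identity for item $j$ is trivial if $r$ omits $x_j$ or omits $m_j$. It
passes to products, and to quotients wherever the denominators are positive.

A density $h$ satisfies Definition \ref{def:icin} if and only if it satisfies
\eqref{eq:sep} for every $j$ and almost every $(x,x'_j)$. Indeed, integrating
\eqref{eq:sep} over $x'_j$ and summing over $m'_j$ gives
$h(x,m)h(x_{-j},m_{-j})=h(x,m_{-j})h(x_{-j},m)$, which is conditional
independence. Conversely, conditional independence makes $h$ the product of
$h(x_j\mid x_{-j},m_{-j})$, which omits $m_j$, and $h(x_{-j},m)$, which omits
$x_j$.

Parts (a) and (b) below are Theorems 1 and 2 of \cite{SR17}. As in their
statement, the functions $\eta_m$ are taken to be real-valued, that is, the
integrals in the recursion are finite. This is automatic when $\mcX$ is
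finite, and we return to it in Section \ref{ss:finite}.

\begin{theorem}\label{th:main}
Suppose that the recursion
\begin{equation}\label{eq:eta}
\eta_m(x_{\bar m})=\log f(x_{\bar m},m)
-\log\int\exp\Big\{\sum_{a\in\mcM,\,a\prec m}\eta_a(x_{\bar a})\Big\}\mu(dx_m)
\qquad(m\in\mcM)
\end{equation}
defines real-valued functions, and let
\begin{equation}\label{eq:g}
g(x,m)=I(m\in\mcM)\prod_{a\in\mcM}\exp\{\eta_a(x_{\bar a})\,I(a\preceq m)\}.
\end{equation}
\begin{enumerate}
\item[(a)] The function $g$ fits $f$, and hence is a density.
\item[(b)] Under $g$, nonresponse is itemwise conditionally independent.
\item[(c)] Let $h$ be any density with these two properties. If every pattern
$a\preceq m$ belongs to $\mcM$, then $h(\cdot,m)=g(\cdot,m)$ almost
everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The factor $\exp\{\eta_m(x_{\bar m})\}$ comes out of
$\int g(x,m)\mu(dx_m)$ and leaves the integral in \eqref{eq:eta}. By
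\eqref{eq:eta}, their product is $f(x_{\bar m},m)$.

(b) In \eqref{eq:g}, the factor indexed by $a$ omits $x_j$ if $a_j=1$ and
omits $m_j$ if $a_j=0$, and the leading indicator omits $x_j$. Every factor is
thus separable, and so is $g$.

(c) Put $t=h/g$ on $\mcX\times\mcM$, and assume inductively that
$t(\cdot,a)=1$ for all $a\prec m$. If $m_j=1$, then \eqref{eq:sep} for the
quotient $t$, with $m'_j=0$, reads $t(x,m)=t(x',m)$ whenever
$x_{-j}=x'_{-j}$. Changing the missing coordinates one at a time, we get
$t(x,m)=t(x',m)$ whenever $x_{\bar m}=x'_{\bar m}$. Multiplying by $g(x',m)$
and integrating over $x'_m$ gives
$t(x,m)f(x_{\bar m},m)=f(x_{\bar m},m)$, so $t(\cdot,m)=1$.
\end{proof}

The induction in (c) needs no separate start, because its hypothesis is empty
when $m=(0,\ldots,0)$. Null sets cause no difficulty: since $\mu$ is a product
measure, each of the at most $p$ changes of coordinate is valid for almost
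every $(x,x'_m)$, and hence they are all valid together. No positivity is
assumed of $h$.

Call $\mcM$ \emph{downward closed} if $a\preceq m\in\mcM$ implies $a\in\mcM$.
For such a set, and in particular for $\mcM=\{0,1\}^p$, Theorem \ref{th:main}
says that exactly one full-data distribution fits $f$ and satisfies Definition
\ref{def:icin}.

It may help to record which steps have disappeared. The original proof of (b)
forms the conditional probability of $M_j=1$, distinguishes three cases
according to which of two neighboring patterns lie in $\mcM$, computes a
logit, and determines which terms remain in it. In \eqref{eq:g} the index set
does not vary with $m$, and the restriction to $\mcM$ is one more factor, so
none of this is needed. In (c), division by $g$ cancels all lower-order terms
at once. There are then no odds ratios, interactions, conditional
distributions or normalizing functions to express in terms of $f$.

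The ingredients are classical. Part (b) is an instance of the principle that
factorization implies conditional independence \citep{Lauritzen96}, and for
categorical variables \citet[Section 4.1]{SR17} already note that no
loglinear term involves both $X_j$ and $M_j$. Changing one coordinate at a
time is the device of \cite{Brook64} and \cite{Besag74}. Recursion over the
patterns is used by both \cite{SR17} and \cite{Phung25}.

\section{A proof without the formula for categorical variables}

When the items are categorical and all patterns occur, products and quotients
give existence and uniqueness in a single step, without the recursion
\eqref{eq:eta} or the order $\preceq$. We use induction on the items, after
allowing a weight $k$ in the fitting equations. The case $k=1$ is
nonparametric saturation among positive distributions. Treating the items in
sequence recalls the constructions of \cite{Robins97} and \cite{SR18}, which
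encode different assumptions.

\begin{theorem}\label{th:cat}
Let $\mcX$ be finite and $\mcM=\{0,1\}^p$. For any positive functions $k$ and
$f$, exactly one positive separable function $r$ satisfies
$\sum_{x_m}k(x,m)r(x,m)=f(x_{\bar m},m)$ for all $m$ and $x_{\bar m}$.
\end{theorem}

\begin{proof}
For $p=0$ the equation is $kr=f$. For $p\geq1$, a positive $r$ can be written
uniquely as $uv^{m_p}$, where $u$ and $v$ are positive and omit $m_p$. For item
$p$, \eqref{eq:sep} says that $v$ omits $x_p$. For any other item it holds for
$r$ if and only if it holds for $u$ and $uv$, that is, for $u$ and $v$. The
equations with $m_p=0$ form, for each $x_p$, a problem with $p-1$ items, which
has exactly one solution $u$. Given $u$, those with $m_p=1$ form a problem with
$p-1$ items and weight $\sum_{x_p}ku$, which has exactly one solution $v$.
\end{proof}

\section{Sensitivity analysis}\label{sec:sens}

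We return to general $\mcX$ and $\mcM$. To describe departures from Definition
\ref{def:icin}, \cite{SR17} fix a real function $\xi(x,m)$ and add it to the
exponent in \eqref{eq:eta}. Denote the resulting functions by $\eta^\xi_m$,
suppose that they are real-valued, and put
\[
g_\xi(x,m)=e^{\xi(x,m)}\,I(m\in\mcM)
\prod_{a\in\mcM}\exp\{\eta^\xi_a(x_{\bar a})\,I(a\preceq m)\}.
\]
The proofs of (a) and (b) show that $g_\xi$ fits $f$ and that
$g_\xi e^{-\xi}$ is separable. If $h$ also fits $f$ and $he^{-\xi}$ is
separable, then $e^{\xi}$ cancels from $t=h/g_\xi$, and the proof of (c)
applies unchanged. For downward closed $\mcM$, therefore, $g_\xi$ is the only
density that fits $f$ and has the conditional odds ratios between each $X_j$
and $M_j$ that $\xi$ prescribes.

\section{Two cautions about the hypotheses}

\subsection{Integrability for continuous variables}\label{ss:finite}

It is enough that the integrals in \eqref{eq:eta} be finite almost everywhere.
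One sets $\eta_m=0$ on the exceptional null sets, and (a) then holds almost
everywhere. When $\mcM$ is downward closed, this condition is also necessary.

To see this, let $h$ fit $f$ and satisfy Definition \ref{def:icin}. Assume
inductively that the integrals are finite almost everywhere for all
$a\prec m$, and form \eqref{eq:g} with these $\eta_a$ and with all the others,
including $\eta_m$, replaced by zero. This $g$ is separable and fits $f$ at
the patterns $a\prec m$. The proof of (c) gives $h=g$ at those patterns, and
then
\[
\int t(x,m)\,g(x',m)\,\mu(dx'_m)=f(x_{\bar m},m),
\qquad x'_{\bar m}=x_{\bar m},
\]
for almost every $x$. Since the right side is positive and finite, $t(x,m)>0$
and $\int g(x',m)\mu(dx'_m)<\infty$. This is the integral in \eqref{eq:eta}.
In particular, uniqueness for downward closed $\mcM$ requires no integrability
assumption.

Existence can fail even for normal data. Take $p=2$ and give each of the four
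patterns probability $1/4$. Let the complete cases be standard bivariate
normal with correlation $1/2$, and let the observed item be $N(0,3)$ under
each of the patterns $01$ and $10$. Up to additive constants,
\[
\eta_{00}=-\tfrac23(x_1^2-x_1x_2+x_2^2),\qquad
\eta_{01}=\tfrac13x_1^2,\qquad \eta_{10}=\tfrac13x_2^2 .
\]
The integrand for the pattern $11$ is proportional to
$\exp\{-(x_1-x_2)^2/3\}$, whose integral over $\mathbb R^2$ is infinite. Hence
no density fits these data and satisfies Definition \ref{def:icin}.

\subsection{Absent patterns and monotone missingness}

Parts (a) and (b) hold for every $\mcM$, whereas (c) has a condition on the
patterns. That condition is exact.

\begin{theorem}\label{th:sharp}
Let $\mcX_j=\{1,\ldots,K_j\}$ with $K_j\geq2$ for all $j$. If $m\in\mcM$ and
some $a\prec m$ is not in $\mcM$, then there is a density $h$ that fits $f$,
satisfies Definition \ref{def:icin}, and has $h(\cdot,m)\neq g(\cdot,m)$.
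\end{theorem}

\begin{proof}
Let $\phi(x_{\bar a})$ be the indicator that all coordinates of $x_{\bar a}$
equal one. Put $\xi(x,b)=\phi(x_{\bar a})I(a\preceq b)$ and $h=g_\xi$. Then
$h$ fits $f$, and it is separable because $e^\xi$ has the same form as the
factors in \eqref{eq:g}. The recursion gives $\eta^\xi_b=\eta_b$ unless
$a\preceq b$, so
\[
\log\frac{h(x,m)}{g(x,m)}=\phi(x_{\bar a})
+\sum_{b\in\mcM,\;a\prec b\preceq m}(\eta^\xi_b-\eta_b)(x_{\bar b}).
\]
Each term of the sum omits some coordinate of $x_{\bar a}$. Taking the
difference between categories 1 and 2 in each coordinate of $x_{\bar a}$ in
turn therefore sends the sum to zero, while it sends $\phi$ to one. The left
side cannot vanish identically.
\end{proof}

With dropout and $p=2$, for example, $\mcM=\{00,01,11\}$ lacks the pattern
$10$, and Definition \ref{def:icin} does not determine the distribution of $X$
given $M=11$. See \cite{Tikka24} for the effect of monotone missingness on
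identification in graphical models. There is no conflict with the theorems of
\cite{SR17}: when $\mcM$ is not downward closed, \eqref{eq:g} selects one of
the distributions that fit the data and satisfy the assumption.

\end{document}
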